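# The First-Order Effect of Curvature on Optimal Acceleration in Hyperbolic and Spherical Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional Euclidean space, the best error that $N$ first-order queries can guarantee for an $L$-smooth convex function is $(1+o(1))LR^2/N^2$, where $R$ bounds the initial distance to a minimizer. We compute the derivative of this optimal constant with respect to curvature. For smooth geodesically convex functions on a ball of radius $3R$ in a space of constant curvature $K$, the dimension-free minimax error of deterministic methods is
$$\Big(1-\frac{2}{15}KR^2+o(|K|R^2)\Big)\frac{LR^2}{N^2},$$
where first $N\to\infty$ and then $KR^2\to0$. In this regime, optimization is strictly harder in hyperbolic space than in Euclidean space, and strictly easier on the sphere. The upper bound is attained by a momentum method that uses only gradients and rescales its momentum at most once. The lower bound holds for all deterministic algorithms.

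## 1 Introduction

The complexity of smooth convex minimization in Euclidean space is known exactly. Accelerated gradient descent [Nes83] has the optimal order $LR^2/N^2$. The optimized gradient method (OGM) [DT14, KF16] has error $(1+o(1))LR^2/N^2$, and Drori [Dro17] showed that no deterministic method does better in high dimension.

Martínez-Rubio [Mar22] obtained the accelerated order, up to logarithms, for geodesically convex (g-convex) functions in hyperbolic and spherical spaces. His bounds carry geometric factors that worsen with $|K|R^2$ for both signs of the curvature, and he asks whether such factors are necessary. His main algorithm is intended for balls with $|K|R^2=O(1)$. On these balls, bounds that hold up to a universal constant cannot distinguish a curved space from a flat one. We therefore ask:

<p align="center"><i>By how much, and in which direction, does curvature change the optimal accelerated rate?</i></p>

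We answer this to first order in $KR^2$, for large $N$.

- *An algorithm.* We give a method whose constant is at most $1-\frac2{15}KR^2+o(|K|R^2)$. On the sphere it asymptotically beats the Euclidean lower bound whenever $R\sqrt K<\pi/4$, provided the function is g-convex and smooth within distance $2R$ of a minimizer.
- *A matching lower bound.* For either sign of $K$, no deterministic method improves the coefficient $2/15$ in high dimension.

**Structure of the paper.** The rest of this section states the main theorem and reviews earlier work. Section 2 presents the algorithm and Section 3 the lower bound. Their proofs are in Appendices A and B. Appendix C proves two geometric lemmas.

**Basic geometric definitions.** Let $\mathcal M_K$ be a complete, simply connected manifold of constant curvature $K$. We write $d$ for its distance, $\operatorname{Exp}$ for its exponential map and $B(x,r)$ for a closed ball. A function is *g-convex* if it is convex along geodesics. It is *$L$-smooth* if its gradient is $L$-Lipschitz with respect to parallel transport. For g-convex functions, this is equivalent to the quadratic upper bound used in [Mar22].

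**Notation.** Fix $x_0\in\mathcal M_K$, and assume $3R\sqrt K<\pi/2$ if $K>0$. We consider g-convex, $L$-smooth functions $F$ on $B(x_0,3R)$ that have a minimizer $x^*\in B(x_0,R)$, and we put $F^*=F(x^*)$. A deterministic algorithm queries $(F,\nabla F)$ at $N$ points of the domain and outputs a point of the domain.

Take the minimax error over this class, and then its supremum over the dimension. By rescaling, the result has the form $LR^2\,\mathcal E_N(KR^2)$. Define
$$\underline C(\kappa)=\liminf_{N\to\infty}N^2\mathcal E_N(\kappa),\qquad \overline C(\kappa)=\limsup_{N\to\infty}N^2\mathcal E_N(\kappa).$$
Throughout, $\vartheta=|\kappa|$.

**Theorem 1.** *As $\kappa\to0$ from either side, both $\underline C(\kappa)$ and $\overline C(\kappa)$ equal $1-\frac2{15}\kappa+o(|\kappa|)$.*

This follows from Theorems 2 and 3 below.

**Comparison with related work.** The geometric factors of [Mar22] were reduced in [Mar25], and acceleration was extended to variable curvature in [KY22, MP23]. Lower bounds showing a cost of negative curvature appear in [HM21, CB22, CB23]. They separate hyperbolic from Euclidean space when $|K|R^2$ is large. For Lipschitz functions on hyperbolic space, the complexity is now known up to a universal constant [Cri26, Wu+26].

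To our knowledge, no earlier result detects an effect of arbitrarily small curvature on the optimal smooth rate, or improves on the Euclidean optimum on the sphere.

| Work | Space | Bound | Error, in units of $LR^2/N^2$ |
|---|---|---|---|
| [KF16, Dro17] | $K=0$ | both | $1+o(1)$ |
| [Mar22] | small $\lvert K\rvert R^2$ | upper | polylogarithmic |
| [CB23] | $K<0$, small $\lvert K\rvert R^2$ | lower | $\Omega(1)$ |
| **Theorem 1** | $KR^2\to0$ | both | $1-\frac2{15}KR^2+o(\lvert K\rvert R^2)$ |

Several ingredients come from earlier work.

- The basic iteration is a Riemannian version of OGM.
- The extra friction and the potential are modeled on the continuous-time analysis of [AOBL20].
- Improving OGM's certificate from the observed history is the idea behind the subgame perfect method of [GSW24].
- The lower bound uses local smoothing [GN15, CB23] and the zero-chain argument [CDHS20]. Its Euclidean starting point is in the spirit of the exact constructions in [Dro17, JGR23].

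## 2 Algorithm

In the pseudocode, vectors are parallel transported along the geodesics that the iterates follow.

**Algorithm 1** (momentum with one reset). *Input:* $x_0$, $L$, $N$ and a parameter $\kappa\ne0$.

1. Starting from $x=x_0$, repeat $x\leftarrow\operatorname{Exp}_x(-\nabla F(x)/2L)$ for $\lfloor\sqrt N\rfloor$ steps.
2. Set $y\leftarrow\operatorname{Exp}_x(-\nabla F(x)/L)$, $v\leftarrow0$, $q\leftarrow0$, and set the clock to $k\leftarrow\lceil N^{1/5}\rceil$.
3. Repeat until $N$ gradients have been used:
   - $x\leftarrow\operatorname{Exp}_y(v)$, $\ g\leftarrow\nabla F(x)/L$, $\ y\leftarrow\operatorname{Exp}_x(-g)$.
   - $v\leftarrow\big(1-\frac{3+2\vartheta}{k}\big)(v-2g)$.
   - $p\leftarrow\frac{(k+1)^2|v|^2}{4R^2}$, $\ q\leftarrow\frac{kq+3p/2}{k+2}$, $\ k\leftarrow k+1$.
   - Let $Z=q+\frac34p-\frac{k}{4N}$. If $|Z|>\vartheta^{1/3}$ and there has been no reset, then *reset*: with $\delta=-\sqrt\vartheta\operatorname{sign}Z$, set
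   $$k\leftarrow k\sqrt{1+\delta/2},\qquad v\leftarrow\frac{1+\delta}{\sqrt{1+\delta/2}}\,v.$$
4. Return $y$.

The radius $R$ is known to the algorithm, and the clock need not remain an integer.

**Theorem 2 (Upper bound).** *There are absolute constants $\kappa_0,C>0$ with the following property. Let $0<|\kappa|\le\kappa_0$, and suppose that either $KR^2=\kappa$ or $0<\kappa\le KR^2<\pi^2/16$. Let $F$ be g-convex and $L$-smooth on $B(x^*,2R)\subset\mathcal M_K$, with minimizer $x^*\in B(x_0,R)$. For all $N\ge N_0(\kappa)$, Algorithm 1 returns $y$ with*
$$F(y)-F^*\le\Big(1-\frac2{15}\kappa+C|\kappa|^{5/4}\Big)\frac{LR^2}{N^2}.$$

Taking $\kappa>0$ small gives a constant below $1$ on every sphere with $R\sqrt K<\pi/4$.

### 2.1 Proof sketch of Theorem 2

Normalize $L=R=1$. Let $t=k/N$, $w=kv/2$ and $\ell=\operatorname{Exp}_y^{-1}(x^*)$. To first order, curvature lowers OGM's potential by
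$$\frac{4\kappa}{3}\int_0^1\big(|w|^2|\ell|^2-\langle w,\ell\rangle^2\big)\frac{dt}{t}.$$
This integral depends on the run. For example, it vanishes on OGM's one-dimensional worst cases.

The reset removes this dependence. If it occurs, it gains much more than $|\kappa|$. If it does not occur and the final error is close to the worst case, we show that
$$|w|^2\approx\langle w,\ell\rangle\approx t/5,\qquad|\ell|^2\approx1-4t/5.$$
The gain is then $\frac{4\kappa}3\int_0^1\frac{1-t}5\,dt=\frac2{15}\kappa$.

## 3 Lower Bound

**Theorem 3 (Lower bound).** *For every $\epsilon>0$ and all sufficiently small $|\kappa|>0$,*
$$\underline C(\kappa)\ge1-\frac2{15}\kappa-\epsilon|\kappa|.$$
*The hard functions for $N$ queries live in dimension $2N+2$.*

We work in the geodesic charts used in [Mar22]: the gnomonic chart for curvature $\kappa>0$ and the Beltrami–Klein chart for $\kappa<0$. Geodesics are straight lines. With $\rho_y=\sqrt{1+\kappa|y|^2}$, the metric and distance are given by
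$$\|v\|_y^2=\frac{|v|^2}{\rho_y^2}-\frac{\kappa\langle y,v\rangle^2}{\rho_y^4},\qquad \mathsf C(x,y):=\cos\big(\sqrt\kappa\,d(x,y)\big)=\frac{1+\kappa\langle x,y\rangle}{\rho_x\rho_y}.$$
For $\kappa<0$, the cosine is $\cosh(\sqrt{-\kappa}\,d)$. Call a function $\Phi$ *admissible* if $\Phi/\rho$ is g-convex.

**Lemma 4.** *Along an affinely parametrized segment with $\dot y\ne0$, the function $\Phi/\rho$ is convex in Riemannian arclength if and only if $\ddot\Phi\ge\kappa\Phi\|\dot y\|_y^2$ in the sense of distributions.*

We build a nonsmooth function and then smooth it with the kernel
$$c(x,y)=n^2\,\frac{1-\mathsf C(x,y)}{\kappa}.$$

**Lemma 5.** *Fix a small $\kappa\neq0$ and a constant $A$. Let $G$ be g-convex on $\{|y|\le5\}$ with $0\le G\le An^{3/4}$, and put $G^c(x)=\min_y\{G(y)+c(x,y)\}$. For large $n$ and $|x|\le4$, every minimizer $\hat y$ satisfies $|\hat y-x|=O_A(n^{-5/4})$.*

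*Moreover, for some $\varepsilon_n\to0^+$, the function $G^c+\varepsilon_nd(\cdot,0)^2$ is g-convex and $(1+o(1))n^2$-smooth on $\{|x|\le4\}$. Its gradient at $x$ lies in $\operatorname{span}\{x,\hat y\}$.*

We call $\hat y$ a *proximal point* of $G$ at $x$.

### 3.1 Proof sketch of Theorem 3

In Euclidean space, one can smooth $\max\{0,\max_{i\le n}\frac ni(1-\sqrt n\,y_i)\}$. After a negligible adjustment, each query reveals at most one new coordinate, and the value stays above $1-o(1)$ until the last coordinate is found. The point $u=n^{-1/2}(1,\dots,1)$ is a minimizer.

In curved space we add a correction of size $O(|\kappa|)$ to this function. To obtain the sharp coefficient, the correction must be almost linear on the segments joining $u$ to the trajectory of an optimal method, and strongly convex across them. Written directly, its gradient would reveal $u$.

We avoid this by minimizing over two auxiliary variables: the level $\lambda$, and the position $\alpha$ along such a segment. The coordinates constrain these variables through a smooth approximation of a minimum. The zero-chain property then reduces to one differential inequality, inequality (10) below.

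## 4 Conclusion

For small curvature, the logarithmic factors in the smooth g-convex rate of [Mar22] can be removed, and the remaining geometric factor is $1-\frac2{15}KR^2$ to first order. Thus a penalty is necessary in hyperbolic space, while on the sphere it can be replaced by a gain.

We have not determined the constant at a fixed nonzero value of $KR^2$, nor shown that $\underline C=\overline C$ there. Our lower bound does not cover randomized methods.

## References

- [AOBL20] F. Alimisis, A. Orvieto, G. Bécigneul, A. Lucchi. A continuous-time perspective for modeling acceleration in Riemannian optimization. AISTATS, 2020.
- [CB22] C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT, 2022.
- [CB23] C. Criscitiello, N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. COLT, 2023.
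- [CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- [Cri26] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
- [Dro17] Y. Drori. The exact information-based complexity of smooth convex minimization. J. Complexity, 2017.
- [DT14] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.
- [GN15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- [GSW24] B. Grimmer, K. Shu, A. L. Wang. Beyond minimax optimality: A subgame perfect gradient method. Preprint, 2024.
- [HM21] L. Hamilton, A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657.
- [JGR23] U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. Preprint, 2023.
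- [KF16] D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. Math. Program., 2016.
- [KY22] J. Kim, I. Yang. Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. ICML, 2022.
- [Mar22] D. Martínez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. ALT, 2022; arXiv:2012.03618v5.
- [Mar25] D. Martínez-Rubio. Smooth quasar-convex optimization with constraints. arXiv:2510.01943.
- [MP23] D. Martínez-Rubio, S. Pokutta. Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. COLT, 2023.
- [Nes83] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983.
- [Wu+26] W. Wu et al. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184.

## Appendix A. Acceleration. Proof of Theorem 2

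Normalize $L=R=1$ and $F^*=0$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $N\to\infty$.

Consider a state $(y,v,k)$. Let $x^-$ be the latest query and $g^-$ its gradient. With $w=kv/2$ and $\ell=\operatorname{Exp}_y^{-1}(x^*)$, define
$$f=F(x^-)-\tfrac12|g^-|^2,\qquad p=|w|^2,\qquad h=\langle w,\ell\rangle,\qquad D=|\ell|^2,$$
$$e=k^2f+p,\qquad\gamma=\tfrac{2\kappa}3(pD-h^2).$$
Smoothness gives $f\ge F(y)\ge0$. Our potential is
$$\Pi=e-2h+(1+\vartheta)D=k^2f+|w-\ell|^2+\vartheta D.$$
A subscript $+$ denotes the value after one iteration, before any reset.

**Lemma 6.** *Suppose that $k$ is large, $k^2f\le2$, $p\le10$, $D\le2$ and $|g^-|\le20/k$. There are functions of the state $\tilde h=h+O(1/k)$ and $\tilde D=D+O(1/k)$, and numbers $a_k,b_k,c_k\ge0$, such that, up to errors $O(k^{-2})$,*
$$\begin{aligned}
e_+-e&=\tfrac1k\big(2e-(6+4\vartheta)p\big)_+-a_k,\\
\tilde h_+-\tilde h&=\tfrac1k\big(e-3p-(2+2\vartheta)h+\gamma\big)_++b_k,\\
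\tilde D_+-\tilde D&=-\tfrac4kh_+-c_k.
\end{aligned}\tag{1}$$

*Proof.* A prime denotes the value after the move but before the friction factor is applied. Thus $v'=v-2g$. By smoothness, $g=O(1/k)$.

*Energy.* All points used in this paragraph lie within distance $O(1/k)$ of $x$. For vectors of size $O(1/k)$, the exponential map, its inverse and parallel transport agree with their Euclidean versions in normal coordinates up to $O(k^{-3})$.

Evaluate $F$ at $\operatorname{Exp}_{x^-}(g-g^-)$. Bound it above by smoothness at $x^-$ and below by convexity at $x$. This gives
$$F(x)\le F(x^-)+\langle g,v-g^-\rangle-\tfrac12|g-g^-|^2+O(k^{-4}).$$
Equivalently, $E=|v|^2+4f$ satisfies
$$E'\le E+O(k^{-4}).\tag{2}$$

*Correlation.* Write $\ell_x=\operatorname{Exp}_x^{-1}(x^*)$, and let $\mathcal H$ be the Hessian of $\frac12d(\cdot,x^*)^2$. Its eigenvalues are $1$ in the radial direction and $\sqrt Kd\cot(\sqrt Kd)\le1-\kappa d^2/3$ in the other directions. Hence
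$$\mathcal H(v,v)\le\bar{\mathcal H}(v):=|v|^2-\tfrac\kappa3\big(|v|^2|\ell|^2-\langle v,\ell\rangle^2\big).$$
Let $H=\langle v,\ell\rangle$. Taylor expansion along the two geodesics gives, up to $O(k^{-3})$,
$$\begin{aligned}H'&=H-\mathcal H(v,v)-2\langle g,\ell_x\rangle+\mathcal H(v',g)\\&=H-\tfrac34\mathcal H(v,v)-\tfrac14\mathcal H(v',v')-\mathcal H(g,g)-2\langle g,\ell_x\rangle.\end{aligned}$$
We claim that the last two terms sum to at least $2f'-O(k^{-3})$. For $K>0$ this follows from convexity and $\mathcal H\preceq I$.

For $K<0$, transport $g$ to $x^*$ and put $z=\operatorname{Exp}_{x^*}(g)$. Then $\operatorname{Exp}_x^{-1}(z)=\ell_x+Tg+O(k^{-2})$. Here $T$ is symmetric, with eigenvalues $1$ and $\sqrt\vartheta d/\sinh(\sqrt\vartheta d)\ge0.9$. The inequalities
$$\tfrac12|g|^2\ge F(z)\ge F(x)+\langle g,\operatorname{Exp}_x^{-1}z\rangle$$
give $-\langle g,\ell_x\rangle\ge F(x)+0.4|g|^2-O(k^{-3})$. Since $\mathcal H\preceq1.1I$, the claim follows.

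Consequently, $\tilde H=H-\frac34\bar{\mathcal H}(v)$ satisfies
$$\tilde H'-\tilde H\ge2f'-\bar{\mathcal H}(v')-O(k^{-3}).\tag{3}$$

*Distance.* Since $\langle g,\ell_x\rangle\le0$,
$$D'\le D-2H+O(k^{-2}).\tag{4}$$

The friction changes $E'$ by $-\frac{6+4\vartheta}k|v_+|^2+O(k^{-4})$. It changes $\tilde H'$ by $-\frac{3+2\vartheta}kH_++O(k^{-3})$. Now substitute $e=k^2E/4$, $\tilde h=k\tilde H/2$ and $\tilde D=D-2\tilde H$ into (2)–(4). This gives (1). ∎

**Proof of Theorem 2.**

*The warm start.* We have $|\nabla F|^2\le2F$ on $B(x^*,1)$, and $\mathcal H\preceq1.1I$. Each step in line 1 therefore lowers $d(x,x^*)^2$ by at least $F(x)/3$, and does not increase $F$.

After line 2 we have $f=O(N^{-1/2})$ and $|g^-|=O(N^{-1/4})$. Thus $e=o(1)$, $p=h=0$ and $D\le1+o(1)$.

*The iterates stay bounded.* By (1), between resets $\Pi$ decreases by the sum of the terms
$$\frac{(4\vartheta p+2\gamma)_+}{k}+(a_k+2b_k+c_k),\tag{5}$$
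up to a total error $o(1)$. The first term is nonnegative when $D\le3$. A reset changes $\Pi$ by $O(\sqrt\vartheta)$. So $\Pi\le3/2$ for as long as Lemma 6 applies.

We also have $2h\ge D-\Pi$. By the last line of (1), apart from summable errors, $\tilde D$ can increase only when $D_+<3/2$. Hence
$$D\le\tfrac32+o(1),\qquad p\le(\sqrt\Pi+\sqrt D)^2\le6+o(1).$$
Finally, $2|g|\le|v|+|v'|$. By induction, the hypotheses of Lemma 6 always hold and all queries lie in the domain.

Let $\Sigma$ be the sum of $a_k+2b_k+c_k$ so far, and let $t=k/N$. Before a reset, (5) gives
$$\Pi\le1+\vartheta-\Sigma+o(1).$$
Put $Q=e/4-\tilde h$. By (1),
$$Q_+-Q=\tfrac1k\big(\tfrac32p_+-2Q_++O(\vartheta)\big)-\tfrac14a_k-b_k+O(k^{-2}).$$
The algorithm's variable satisfies $q_+-q=\frac1k(\frac32p_+-2q_+)$. Subtracting the two recursions gives
$$-\Sigma/2-O(\vartheta)\le Q-q\le O(\vartheta)\tag{6}$$
for large $N$.

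*Case 1: a reset occurs at time $t$.* It multiplies $k^2$ by $1+\delta/2$ and $w$ by $1+\delta$. It therefore adds
$$2\delta\big(\tfrac14e-h+\tfrac34p\big)+\delta^2p$$
to $\Pi$. By (6), the new potential is at most $1+2\delta(q+\frac34p)+O(\vartheta)$.

The square of the final clock is $N^2(1+t\delta/2+O(\vartheta))$. At the end of the run,
$$N^2f\le1+2\delta Z+O(\vartheta)\le1-2\vartheta^{5/6}+O(\vartheta),$$
which is better than required.

*Case 2: no reset occurs.* Put $\theta=\vartheta^{1/3}$. At all times, $q+\frac34p=t/4+O(\theta)$. Substitution into the recursion for $q$ gives
$$(1+4/k)(q_+-t_+/10)=q-t/10+O(\theta/k).$$
Hence $q=t/10+O(\theta)$ and $p=t/5+O(\theta)$.

If the final state has $k^2f\le1-\vartheta$, we are done. Otherwise (5) shows that $\Sigma=O(\vartheta)$ and that $\Pi=1+O(\vartheta)$ throughout the run. In particular, the final value of $e$ is $6/5+O(\theta)$.

Run the first line of (1) backwards:
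$$e-\tfrac65t=(1-2/k)\big(e_+-\tfrac65t_+\big)+a_k+O(\theta/k).$$
This yields $e=\frac65t+O(\theta)$ throughout. Using (6) and the definition of $\Pi$, we get
$$h=\tfrac15t+O(\theta),\qquad D=1-\tfrac45t+O(\theta).$$
Sum the first term of (5) over $t\ge\theta$ only. The sum is
$$\int_0^1\Big(\frac{4\vartheta}5+\frac{4\kappa}{15}(1-t)\Big)dt+O\Big(\vartheta\theta\log\frac1\theta\Big)=\frac45\vartheta+\frac2{15}\kappa+O(\vartheta^{5/4}).$$
At the end, $k^2f\le\Pi-\vartheta D$ and $D=\frac15+O(\theta)$. Therefore
$$k^2f\le1-\tfrac2{15}\kappa+O(\vartheta^{5/4}).$$
Since the final clock is $(1+o(1))N$, the theorem follows. ∎

## Appendix B. The Hard Function. Proof of Theorem 3

Fix a small $\eta>0$. We take $\vartheta$ sufficiently small in terms of $\eta$, and then let $n=N+1\to\infty$. Constants in $O(\cdot)$ are absolute, and those in $O_\eta(\cdot)$ depend only on $\eta$. The symbol $o(1)$ refers to $n\to\infty$ and is uniform over points and indices. Set
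$$s=\operatorname{sign}\kappa,\qquad M=20/\eta,\qquad\delta=\eta^2,\qquad t_*=\eta^3.$$
We work in the chart ball $\{|y|\le5\}\subset\mathbb R^{2n}$, with $x_0=0$. For $i\le n$, put $t_i=i/n$ and $\xi_i=\sqrt n\,y_i$. Let $u=n^{-1/2}\sum_{i\le n}e_i$. Then
$$R^2:=d(0,u)^2=1-\tfrac23\kappa+O(\kappa^2),$$
and $B(0,3R)\subset\{|y|\le4\}$. The *box* is the part of the chart ball where $\max_i|\xi_i|\le3$.

### B.1 Construction

**The profile.** Choose a smooth $\phi$ on $[0,\infty)$ with $0\le\phi'\le10$, such that $\phi(z)=z^2$ for $z\le1-2\delta$ and $\phi(z)=1+2\delta$ for $z\ge1-\delta$. For $t\in[t_*/2,2]$, let
$$q_t=n^{-1/2}\sum_{i\le n}\phi(t_i/t)e_i,\qquad\beta(t)=\frac{s|q_t|^2+\eta}6.$$
We have $|q_t|\le2$, and its first two derivatives in $t$ have norm $O_\eta(1)$. For $t\le1+\delta$, Riemann sums give, up to $O(\eta)+o(1)$,
$$|u-q_t|^2=\tfrac8{15}t,\qquad\beta(t)=\tfrac s6\big(1-\tfrac45t\big),\qquad\beta'(t)=-\tfrac{2s}{15}.\tag{7}$$

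**The auxiliary objective.** Let $\mathcal D$ be the convex set of triples $(y,\alpha,\lambda)$ such that $y$ is in the box and
$$|u-y|\le12\alpha,\qquad\alpha\le4,\qquad t_*\lambda/2\le\alpha\le2\lambda.$$
On $\mathcal D$, write $t=\alpha/\lambda$ and $r=y-u+\alpha q_t$. Define
$$W=M|r|^2+\alpha^3\beta(t)+B\alpha t^2,\qquad S=W/t,\qquad\Psi=\lambda+\vartheta S.$$
The constant $B=B(\eta)$ is chosen in the next lemma. Since $|r|\le14\alpha$, we have $\Psi=\lambda(1+O_\eta(\vartheta))$. We extend $\Psi$ by continuity to $(u,0,0)$. Subscripts on $S$ and $\Psi$ denote derivatives in the variables $(y,\alpha,\lambda)$.

**Lemma 7.** *If $B$ is large enough in terms of $\eta$, then $\ddot\Psi\ge\kappa\Psi\|\dot y\|_y^2$ along segments in $\mathcal D$. Moreover, $0<\Psi_\alpha=O_\eta(\vartheta)$ and $\Psi_\lambda=1+O_\eta(\vartheta)$.*

*Proof.* Write $S=S^0+B\alpha^2/\lambda$, and regard $S^0$ as a function of $(y,\alpha,t)$. Its first two derivatives in $t$ are $O_\eta(\alpha^2)$. The gradient of $\partial_tS^0$ in $(y,\alpha)$ is $O_\eta(\alpha)$. Along a segment,
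$$\ddot t=-2\big(\dot\alpha/\alpha-\dot t/t\big)\dot t,\qquad(\alpha^2/\lambda)''=2\lambda\dot t^2.$$
Put $v=\dot y+\dot\alpha q_t$. Using $\alpha\le4$, we obtain
$$\frac{\ddot S}\lambda\ge\frac M2|v|^2+6\beta\dot\alpha^2+2B\dot t^2-O_\eta\big((|\dot y|+|\dot\alpha|+|\dot t|)|\dot t|\big).$$
Expanding $\dot y=v-\dot\alpha q_t$ and using Young's inequality gives
$$\tfrac M2|v|^2+6\beta\dot\alpha^2\ge s|\dot y|^2+|v|^2+\tfrac\eta2\dot\alpha^2.$$
For large $B$, it follows that $\ddot S\ge\lambda(s+c_\eta)|\dot y|^2$ for some $c_\eta>0$. On the other hand,
$$\kappa\Psi\|\dot y\|_y^2=\vartheta\lambda\big(s+O_\eta(\vartheta)\big)|\dot y|^2.$$
This proves the first assertion. The others follow from $S_\alpha=2Bt+O_\eta(1)$, where the error is independent of $B$, and $S_\lambda=O_\eta(1)$. ∎

**The late piece.** Define a concave, increasing $C^1$ function and its perspective by
$$\omega(z)=\begin{cases}z,&z\le1,\\ z-\dfrac{(z-1)^2}{z-1+\delta},&z\ge1,\end{cases}\qquad\Omega(a,\alpha)=\alpha\,\omega(a/\alpha).$$
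The function $\Omega$ is concave and nondecreasing in both arguments. It satisfies
$$\min\{a,\alpha\}\le\Omega(a,\alpha)\le\min\{a,(1+\delta)\alpha\}.$$
For a large absolute constant $C_0$, let
$$\sigma(t)=s\big(\tfrac56t-\tfrac4{15}t^2\big)+Bt^3+C_0\eta t+\eta,\qquad\tau(t)=t+\vartheta\sigma(t).$$
Call an index $i$ *late* if $t_i>t_*$, and put $\tau_i=\tau(t_i)$ for late $i$. On the box, define
$$\Phi^{\rm late}(y)=\vartheta J(y)+\min\big\{\Psi(y,\alpha,\lambda):\ (y,\alpha,\lambda)\in\mathcal D,\ \ 1-\xi_i\le\Omega(\tau_i\lambda,\alpha)\text{ for all late }i\big\},$$
where
$$J(y)=\eta|y|^2+\frac{16M}{t_*\sqrt n}\sum_{i\le n}\max\{-y_i,0\}.$$
The pair $(\alpha,\lambda)=(4,8/t_*)$ is always feasible.

The minimum is admissible in $y$: join optimal triples by a segment and apply Lemmas 4 and 7. The function $J$ is also admissible, because $J=O_\eta(1)$ and $\ddot J\ge2\eta|\dot y|^2$. Hence $\Phi^{\rm late}$ is admissible.

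**The early pieces.** For the remaining indices, put $\tau_i=\vartheta^2+(1+20\vartheta)t_i$ and
$$\Phi_i(y)=\frac{1-\xi_i+3\vartheta(|y|^2-1)}{\tau_i}.$$
These are admissible on the box by Lemma 4.

**The far piece.** Let
$$\Phi^{\rm far}(y)=\frac{10}{\vartheta^2}\max\Big\{0,\ \max_i|\xi_i|^{3/2}e^{|y|^2/200}-2\Big\}.$$
To check admissibility, put $U=|\xi_i|^{3/2}e^{|y|^2/200}$, $a=\dot\xi_i/\xi_i$ and $b=\langle y,\dot y\rangle/100$. Then
$$\ddot U/U=\tfrac34a^2+3ab+b^2+\tfrac1{100}|\dot y|^2\ge\tfrac1{200}|\dot y|^2.$$
Thus $\Phi^{\rm far}$ is admissible on the whole chart ball. It dominates the other pieces where $2\le\max_i|\xi_i|\le3$.

**The hard function.** Let $\Phi$ be the maximum of all pieces on the box, and $\Phi^{\rm far}$ outside it. Define
$$G=\max\{\Phi/\rho,\ 2\eta\vartheta\},\qquad F=G^c+\varepsilon_nd(\cdot,0)^2.$$
The function $G$ is g-convex and is $O(\vartheta^{-2}n^{3/4})$, so Lemma 5 applies.

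Since $\Phi(u)=\eta\vartheta$, the point $u$ minimizes both $G$ and $G^c$. The radial term then gives $F(x)>F(u)$ whenever $|x|>1$. Hence $F$ has a minimizer in $B(0,R)$, and
$$F^*\le2\eta\vartheta+o(1).\tag{8}$$

### B.2 A query reveals at most one coordinate

Let $V_k=\{y:y_i=0\text{ for }k<i\le n\}$.

**Lemma 8.** *If $1\le k<n$, $x\in V_{k-1}$ and $|x|\le4$, then $\nabla F(x)\in V_k$.*

*Proof.* Form $G_k\le G$ by deleting all early pieces and all late constraints with index above $k$. If $k$ is early, delete the late piece altogether. The function $G_k$ is still g-convex.

Let $y$ be a proximal point of $G_k$ at $x$. By Lemma 5, $\xi_i=o(1)$ for $k\le i\le n$. We show that $y\in V_k$ and $G_k(y)=G(y)$. Then $y$ is also a proximal point of $G$, and the lemma follows from Lemma 5.

*Step 0: the auxiliary variables.* Suppose that $k$ is late and $y$ is in the box. Let $(\alpha,\lambda)$ be optimal for the truncated late piece. Constraint $k$ gives $\alpha\ge(1-o(1))/(1+\delta)$. In particular, the constraint $|u-y|\le12\alpha$ is slack.

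If $\alpha>\tau_k\lambda$, we could decrease $\alpha$ slightly without affecting any remaining late constraint. This would decrease $\Psi$. Hence
$$\alpha(1+2\delta)\ge1,\qquad t=\alpha/\lambda\le\tau_k.\tag{9}$$

*Step 1: $y\in V_k$.* Let $\bar y$ be the orthogonal projection of $y$ onto $V_k$. Replacing $y$ by $\bar y$ does not increase the far piece or any remaining early piece.

For the late piece, keep $(\alpha,\lambda)$, which remains feasible. By (9), for $k<i\le n$ we have $\phi(t_i/t)=1+2\delta$. Thus $r_i=y_i+a/\sqrt n$ with $0\le a\le4$. Setting $y_i$ to zero increases $Mr_i^2/t$ by at most
$$\frac{16M}{t_*\sqrt n}\max\{-y_i,0\}.$$
The decrease in $J$ pays for this.

The change in $1/\rho$ raises $G_k$ by at most $O(\vartheta^{-2}n^{3/4})|y-\bar y|^2$. Since $\mathsf C(x,\bar y)=\mathsf C(x,y)\rho_y/\rho_{\bar y}$, the kernel decreases by at least $\frac14n^2|y-\bar y|^2$. Optimality forces $y=\bar y$.

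If $\max_i|\xi_i|\ge2$, the far piece dominates and we are done. Assume otherwise. We will use
$$\partial_{\xi_k}c(x,y)=\mathsf C(x,y)\,\frac{n\xi_k}{\rho_y^2}=(1+o(1))\frac{n\xi_k}{\rho_y^2}.$$

*Step 2: $k$ is early.* If $\xi_k>0$, compare $y$ with the point obtained by slightly decreasing $\xi_k$. Optimality gives
$$n\xi_k\le\frac{\rho_y}{\tau_k}+o(1).$$
This also holds if $\xi_k\le0$. Now $\rho_y\le1+13\vartheta$, $1+3\vartheta(|y|^2-1)\ge1-3\vartheta$, and consecutive early values of $\tau_i$ differ by $(1+20\vartheta)/n$. It follows that $\Phi_k(y)$ dominates all deleted early pieces. It also follows that $\Phi_k(y)\ge(1-O(\vartheta))/t_*$.

For the full late piece, the pair $(\alpha,\lambda)=(1,1/\tau(t_*))$ is feasible at $y$. The terms containing $B$ cancel to first order, leaving
$$\Phi^{\rm late}(y)\le\frac1{t_*}\Big(1-\vartheta\Big[\frac\eta{t_*}-O(M)\Big]\Big)+O_\eta(\vartheta^2).$$
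Since $\eta/t_*=\eta^{-2}$ and $M=20/\eta$, this is less than $\Phi_k(y)$. So $G_k(y)=G(y)$.

*Step 3: $k$ is late.* Write $\Omega_i=\Omega(\tau_i\lambda,\alpha)$. It suffices to prove $\Omega_{k+1}\ge1$, because all deleted constraints then hold. Suppose instead that $\Omega_{k+1}<1$. Then
$$\xi_k>0,\qquad1-\xi_k\le\Omega_k<1,\qquad\alpha<1.$$
Put $z=\tau_k\lambda/\alpha\in[1,4/t_*]$ and $\mu=z\omega'(z)/\omega(z)$. The logarithmic derivatives of $\Omega_k$ in $\lambda$ and $\alpha$ are $\mu$ and $1-\mu$. From the formula for $\omega$, there is $c_\eta>0$ with
$$\mu\ge c_\eta,\qquad1-\mu\ge c_\eta(z-1).$$
We also have
$$n(\Omega_{k+1}-\Omega_k)=\mu\,\tau'(t_k)/\tau_k+o(1).$$
We will show that this exceeds $n\xi_k$. That gives the contradiction $\Omega_{k+1}>\Omega_k+\xi_k\ge1$.

Put $a=\lambda\Psi_\lambda$ and $b=\alpha\Psi_\alpha$. Decrease $\xi_k$ slightly, and restore constraint $k$ by increasing $\alpha$. Alternatively, if $t>t_*/2$, restore it by increasing $\lambda$. Neither $J$ nor any other piece increases. The direct derivatives of $\Psi$ and $1/\rho$ in $\xi_k$ are $o(1)$. Optimality of $y$ gives, respectively,
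$$n\xi_k\le\rho_y\frac b{1-\mu}(1+o(1))+o(1),\qquad n\xi_k\le\rho_y\frac a\mu+o(1).$$
The first bound is read as vacuous when $\mu=1$.

If $1-\mu\ge\vartheta^{2/3}$, the first bound is $O_\eta(\vartheta^{1/3})$. This suffices, since $\mu\ge c_\eta$.

Suppose now that $1-\mu<\vartheta^{2/3}$. Then $z-1$, $\alpha-1$ and $t-t_k$ are all $O_\eta(\vartheta^{2/3})$, so both bounds apply. For $\mu\ge1/2$,
$$\frac1\mu\min\Big\{\frac a\mu,\frac b{1-\mu}\Big\}\le\frac{(a+b)^2}a=\lambda\big(1+\vartheta(S_\lambda+2tS_\alpha)+O_\eta(\vartheta^2)\big).$$
To verify the inequality, use the first term of the minimum when $\mu\ge a/(a+b)$, and the second otherwise. Furthermore,
$$\tau_k\lambda\le\frac z{\omega(z)}=1+O_\eta(\vartheta^{4/3}),\qquad\rho_y=1+\tfrac\kappa2|y|^2+O(\vartheta^2).$$
It therefore remains to prove
$$\tfrac s2|y|^2+S_\lambda+2tS_\alpha\le\sigma'(t_k)-\eta.\tag{10}$$

Regard $W$ as a function of $(y,\alpha,t)$. Then $S_\lambda+2tS_\alpha=2\partial_\alpha W+(t\partial_tW-W)/\alpha$. Up to $O_\eta(\vartheta^{2/3})$, this equals
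$$2M\langle r,2q_t+tq_t'\rangle-M|r|^2+5\beta+t\beta'+3Bt^2.$$
The inner product is $O(\delta)$, as we see by splitting the indices into three groups.

- If $t_i\le(1-2\delta)t$, coordinate $i$ of $2q_t+tq_t'$ vanishes.
- If $i>k$, then $r_i=O(\delta/\sqrt n)$ and the other factor is $O(1/\sqrt n)$.
- There are $O(\delta n)$ other indices, and each contributes $O(1/n)$.

Since $y=u-\alpha q_t+r$, Young's inequality and (7) give
$$\tfrac s2|y|^2-M|r|^2\le\tfrac{4s}{15}t+O(\eta).\tag{11}$$
Also $M\delta=O(\eta)$ and $5\beta+t\beta'=s(\frac56-\frac45t)+O(\eta)$. So the left side of (10) is at most
$$s\big(\tfrac56-\tfrac8{15}t_k\big)+3Bt_k^2+O(\eta).$$
The implied constant does not depend on $C_0$. Taking $C_0$ large proves (10). ∎

### B.3 The error before the last coordinate is found

**Lemma 9.** *If $x\in V_{n-1}$ and $|x|\le4$, then $F(x)\ge1-\frac45\kappa-O(\eta\vartheta)-o(1)$.*

*Proof.* Let $y$ be a proximal point of $G$ at $x$. Then $F(x)\ge G(y)$ and $\xi_n=o(1)$. Outside the box, the far piece proves the claim.

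Inside the box, take an optimal pair $(\alpha,\lambda)$ for the late piece. We have $G(y)\ge\Psi/\rho_y$ and $\tau_n\lambda\ge\Omega_n\ge1-o(1)$. As in Step 0, $z=\tau_n\lambda/\alpha\ge1$.

If $\tau_n\lambda\ge1+\vartheta^{2/3}$, the claim follows from $\Psi=\lambda(1+O_\eta(\vartheta))$.

Otherwise $z/\omega(z)\le1+2\vartheta^{2/3}$. Hence $z$, $\alpha$ and $t$ all equal $1+O_\eta(\vartheta^{1/3})$, and (11) holds here as well. Using (7),
$$\begin{aligned}\frac\Psi{\rho_y}&\ge1+\vartheta\Big(-\sigma(1)+\beta(1)+B+M|r|^2-\frac s2|y|^2-O(\eta)\Big)-o(1)\\&\ge1+\kappa\Big(-\frac{17}{30}+\frac1{30}-\frac4{15}\Big)-O(\eta\vartheta)-o(1).\end{aligned}$$
The coefficient of $\kappa$ is $-4/5$. ∎

**Proof of Theorem 3.** Fix a deterministic algorithm, and treat its output as point number $n=N+1$. We choose the orthonormal vectors $e_1,\dots,e_n$ as it runs. After receiving point $k$, choose $e_k$ orthogonal to the first $k$ points and to $e_1,\dots,e_{k-1}$. This is possible in $\mathbb R^{2n}$.

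The function $F$ is invariant under orthogonal maps that fix $e_1,\dots,e_n$. By this invariance and Lemma 8, the answer to query $k$ is determined by the query and $e_1,\dots,e_k$. So all answers agree with the final function.

The output lies in $V_{n-1}$. By Lemma 9 and (8), its error is at least $1-\frac45\kappa-O(\eta\vartheta)-o(1)$. The smoothness constant is $L=(1+o(1))N^2$. Thus
$$\underline C(\kappa R^2)\ge\frac{1-\frac45\kappa-O(\eta\vartheta)}{1-\frac23\kappa+O(\kappa^2)}=1-\frac2{15}\kappa-O(\eta\vartheta).$$
As $\kappa$ varies, $\kappa R^2=\kappa+O(\kappa^2)$ covers a punctured neighborhood of zero. Since $\eta$ was arbitrarily small, the theorem follows. ∎

## Appendix C. Geometric Results. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $l$ be Riemannian arclength along the segment, so that $\dot l=\|\dot y\|_y$. The formula for the metric shows that $\rho^2\dot l$ is constant and that $\ddot\rho=\kappa\rho\dot l^2$. Writing $\Phi=\rho\,g(l)$, we obtain
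$$\ddot\Phi=\rho\dot l^2\big(g''+\kappa g\big).$$
So the stated inequality is equivalent to $g''\ge0$. ∎

**Proof of Lemma 5.** Only points with $c(x,y)\le An^{3/4}$ matter in the minimum, and these satisfy $|y-x|=o(1)$. By convexity and boundedness, $G$ is $O_A(n^{3/4})$-Lipschitz on $\{|y|\le4.5\}$. So the minimum is attained. Comparison with $y=x$ gives $|\hat y-x|=O_A(n^{-5/4})$.

Next, let $x$ and $y$ move along geodesics. If $\kappa<0$, then $\ddot c\ge0$, because $c$ is a convex increasing function of the jointly convex distance.

If $\kappa>0$, let $X,Y$ be the corresponding points on the embedded sphere of radius $\kappa^{-1/2}$. Then $c=\frac{n^2}2|X-Y|^2$. Whenever $2\kappa c\le n^2$,
$$\ddot c=n^2|\dot X-\dot Y|^2-\kappa c\big(|\dot X|^2+|\dot Y|^2\big)\ge-3\kappa c|\dot X|^2.$$
Apply this to the geodesic joining two sufficiently close points and the geodesic joining their proximal points. Along this pair, $c=O_A(n^{-1/2})$. Convexity of $G$ now shows that the second derivative of $G^c$ along unit-speed geodesics is at least $-O_A(n^{-1/2})$, in the sense of distributions.

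For small $\kappa$, the Hessian of $d(\cdot,0)^2$ lies between $I$ and $3I$ on the chart ball. Adding $\varepsilon_nd(\cdot,0)^2$ with a suitable $\varepsilon_n=O_A(n^{-1/2})$ therefore restores convexity.

Finally, $G(\hat y)+c(\cdot,\hat y)$ bounds $G^c$ from above and touches it at $x$. Its Hessian there is $n^2\mathsf C(x,\hat y)I=(1+o(1))n^2I$. Together with convexity, this gives differentiability and the claimed smoothness. It also gives $\nabla G^c(x)=\nabla_xc(x,\hat y)$. This vector and the gradient of the radial term both lie in $\operatorname{span}\{x,\hat y\}$. ∎
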